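# Semidiscrete optimal transport is hardest to learn on the line

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online semidiscrete optimal transport, users drawn from an unknown distribution are assigned to $K$ alternatives with prescribed shares. A selection is incorrect if it differs from that of the optimal transport policy. We ask which geometry forces the most incorrect selections when the shares are drawn uniformly from the simplex, and show that the answer is the real line. Over all distributions and all costs without ties, in any dimension, the minimax expected number of incorrect selections in $n$ periods is $(\sqrt{\pi/8}+o(1))(K-1)\sqrt n$ as $n/K^2\to\infty$. A policy with no tuning parameters attains this value, without any margin condition, density bound or strong concavity. The linear dependence on $K$ persists under small random perturbations of any share vector. Under a margin condition, unknown costs contribute only an additive term.

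## 1 Introduction

Let $X$ be a random user with distribution $\mu$, and let $c_k(X)$ be the cost of assigning this user to alternative $k\in\{1,\dots,K\}$. Given a probability vector $p$ of target shares, semidiscrete optimal transport seeks an assignment rule $\phi$ that solves

$$
\min_\phi\ \mathbb E\,c_{\phi(X)}(X)\qquad\text{subject to}\qquad P(\phi(X)=k)=p_k,\quad k=1,\dots,K. \tag{1}
$$

Write $\pi^*_p$ for the solution. The alternatives may be advertisers with guaranteed contracts, or facilities with fixed workloads. In such applications $\mu$ is unknown, and $\pi^*_p$ has to be learned from independent arrivals $X^1,X^2,\dots$

Zhu and Ryzhov (2023) evaluate a learning policy by its probability of incorrect selection (PICS), that is, the probability that its $n$th decision differs from $\pi^*_p(X^n)$. They obtain a PICS of order $n^{-1/2}$, for known and for unknown costs, under a richness assumption. This assumption requires the vector of price-adjusted costs to have a density on $\mathbb R^K$ that is bounded above everywhere and bounded below near the origin. For linear costs, it forces $X$ to have at least $K$ dimensions. Their constants depend on the density bounds, and the dependence on $K$ is not tracked.

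In their synthetic experiments, Zhu and Ryzhov draw $p$ uniformly from the simplex and report average performance. We take that average as an object of study. *If the distribution and costs are fixed first and $p$ is then drawn at random, how large can the PICS be, and which geometry makes it largest?*

### 1.1 Dependence on the number of alternatives

For a fixed regular instance, the dependence on $n$ is well understood. Pooladian et al. (2023) establish the minimax rate $n^{-1/2}$ for the squared error of the transport map. Sadhu et al. (2024) derive limit laws when the discrete marginal is sampled. Jeon (2026) finds exact constants for minibatch plans with smooth log-concave sources. These constants involve the geometry of the instance. Genans et al. (2025) bound the map error of averaged stochastic gradient descent by a multiple of $K^2/\sqrt n$ divided by a spectral gap, and note that the factor $K^2$ may be conservative. Their lower bound has $K=2$.

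The best geometry-free bound that we can extract from the literature combines two results. Bansil and Kitagawa (2022) show that changing the targets by $\epsilon$ in $\ell_1$ reassigns a fraction $\mathcal O(K\epsilon)$ of the users. Xu (2026) shows that the cell masses produced by a sample assignment problem follow a Dirichlet law, whatever the costs. Together these give a PICS of $\mathcal O(K^{3/2}/\sqrt n)$, which is informative for $n\gg K^3$. This argument treats the sampling error as if it pointed in the worst possible direction.

### 1.2 Main contribution: the line is the worst case

We prove that, for every distribution and all costs without ties, a simple policy has average PICS at most

$$
(K-1)\left(\sqrt{\frac{\pi}{32\,n}}+\frac{6K}{n}\right).
$$

(Without a subscript or superscript, $\pi$ always denotes the number.) The bound is informative for $n\gg K^2$. Throughout that regime, no policy can improve the leading term, even for linear costs on an interval. This determines the minimax number of incorrect selections, including its constant.

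The main step is a comparison with the line. For a large finite population and a typical target, a small change of target is absorbed by $K-1$ indifferent users, who form the edges of a spanning tree on the alternatives. An edge transmits the most sampling noise when it cuts the population in half. The tree depends on the target, so balanced cuts could conceivably be very common. We show that, once $K-2$ of the edges are fixed, the cuts made by all candidates for the last edge are nested. It follows that balanced cuts are at most as frequent as they are on the line.

We also treat targets concentrated near any prescribed vector, and show that the error from estimating costs separates additively from the error from estimating $\mu$.

### 1.3 Organization of the paper

Section 2 reviews optimal policies and their finite-population counterparts. Section 3 states the algorithm and results. The proofs are in Section 4 for known costs and in Section 5 for unknown costs. Section 6 works out two examples, and Section 7 concludes. Supporting facts are proved in the Appendix.

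## 2 Semidiscrete optimal transport: preliminaries

Let $K\ge2$, and let $X$ take values in any measurable space. For known costs, we make only the following assumption.

**Assumption 2.1.** The costs are integrable, and $c_j(X)-c_k(X)$ has no atoms for $j\ne k$.

Given a price vector $g$, the *best alternatives* of a user $x$ are the minimizers of $c_k(x)-g_k$. We allow some, but not all, prices to equal $-\infty$. Almost every user has a unique best alternative, which we denote by $\pi_g(x)$. By Kantorovich duality, for every $p$ there is a $g$ with $P(\pi_g(X)=k)=p_k$ for all $k$. For any such $g$, the rule $\pi_g$ is the almost surely unique solution $\pi_p^*$ of (1); see Section 2 of Zhu and Ryzhov (2023). Define

$$
D(p,q)=P\big(\pi^*_p(X)\ne\pi^*_q(X)\big).
$$

This function satisfies the triangle inequality.

We study $D$ through a finite population of $M\ge K$ users, drawn independently from $\mu$ and each given mass $1/M$. A *plan* for $p$ is a nonnegative $M\times K$ matrix with row sums $1/M$ and column sums $p$. The *tie graph* of $g$ is the bipartite graph that joins each user to its best alternatives. By linear programming duality, a plan is optimal if and only if it is supported on some tie graph. We call the population *generic* if all tie graphs are forests. For a vector $\xi$, write $\xi(S)=\sum_{k\in S}\xi_k$.

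**Proposition 2.1.** *Let Assumption 2.1 hold. The population is almost surely generic, and a generic population has a unique optimal plan $\gamma(p)$ for every $p$. Moreover:*

*i) The map $\gamma$ is continuous and piecewise affine. For every $p$ outside a finite union of hyperplanes, there is a list $\mathcal S(p)$ of at most $2(K-1)$ sets of alternatives such that*

$$
\|\xi\|_p:=\tfrac12\|\partial_\xi\gamma(p)\|_1=\tfrac12\sum_{S\in\mathcal S(p)}|\xi(S)|\qquad\text{whenever }\textstyle\sum_k\xi_k=0. \tag{2}
$$

*ii) For all $p,q$, the quantity $D_M(p,q)=\frac12\|\gamma(p)-\gamma(q)\|_1$ converges almost surely to $D(p,q)$ as $M\to\infty$, and*

$$
D(p,q)\le\tfrac12(K-1)\|p-q\|_1. \tag{3}
$$

Here the $\ell_1$ norm of a matrix is taken entrywise. The seminorm $\|\xi\|_p$ is the rate at which users are reassigned when the target moves from $p$ in direction $\xi$. Up to its constant, (3) is the inequality of Bansil and Kitagawa (2022).

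Finally, let

$$
h(y)=\sqrt{y(1-y)},\qquad \Sigma_p=\operatorname{diag}(p)-pp^\top .
$$

We have $\int_0^1h=\pi/8$. If $\xi\sim\mathcal N(0,\Sigma_p)$, then

$$
\mathbb E|\xi(S)|=\sqrt{2/\pi}\;h(p(S)). \tag{4}
$$

We write $\mathrm{Dir}(a)$ for the Dirichlet law, whose $k$th coordinate vanishes if $a_k=0$. Let $q\sim\mathrm{Dir}(a)$ and $a_0=\sum_ka_k$. Since $\operatorname{Var}(q_k)\le a_k/a_0^2$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\|q-a/a_0\|_1\le\sqrt{K/a_0}. \tag{5}
$$

## 3 Algorithm and main results

### 3.1 Sample assignment: known costs

Let $\bar p_k=p_1+\dots+p_k$ and $a^n_k=\lfloor n\bar p_k\rfloor-\lfloor n\bar p_{k-1}\rfloor$. These integers sum to $n$ and satisfy $|a_k^n-np_k|\le1$.

> **Algorithm 1** (period $n$).
>
> **Step 1:** Observe $X^n$.
>
> **Step 2:** Compute the cheapest assignment of $X^1,\dots,X^n$ that gives exactly $a^n_k$ users to each alternative $k$.
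>
> **Step 3:** Select the alternative $\pi^n$ that this assignment gives to $X^n$. Earlier decisions are not revised.

Rules of this kind are familiar in online packing (Kesselheim et al. 2014). Unlike stochastic approximation, the algorithm stores its samples, but it has no stepsize to choose. Denote its PICS by

$$
e_n(p)=P\big(\pi^n\ne\pi^*_p(X^n)\big).
$$

By exchangeability, $n\,e_n(p)$ is also the expected number of users on whom the assignment in Step 2 disagrees with $\pi_p^*$.

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $p$ be uniform on the simplex. For every $n\ge1$,*

$$
\mathbb E\,e_n(p)\le(K-1)\left(\sqrt{\frac{\pi}{32\,n}}+\frac{6K}{n}\right).
$$

To state the converse, identify each user with its cost vector, so that an instance is a law on $\mathbb R^K$ satisfying Assumption 2.1. Define

$$
\mathcal R(n,K)=\inf_{\text{policies}}\ \sup_{\text{instances}}\ \mathbb E\sum_{t=1}^n1_{\{\pi^t\ne\pi^*_p(X^t)\}},
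$$

where $p$ is uniform and independent of the users. A policy may be randomized, and may use $p$, $n$ and the cost vectors of all users who have arrived so far.

**Theorem 3.2.** *As $n/K^2\to\infty$, with $K$ either fixed or growing,*

$$
\mathcal R(n,K)=\left(\sqrt{\frac\pi8}+o(1)\right)(K-1)\sqrt n .
$$

*Algorithm 1 attains this value. The lower bound already holds for the costs $c_k(x)=-kx$ and positive, piecewise constant densities on $[0,1]$.*

The uniform law matters for the exact constant, but much less randomness suffices for linear dependence on $K$.

**Theorem 3.3.** *Let Assumption 2.1 hold, and let $n\ge1$.*

*i) If $p\sim\mathrm{Dir}(\alpha)$, where $\alpha_1,\dots,\alpha_K$ are positive integers with sum $\alpha_0$, then*

$$
\mathbb E\,e_n(p)\le(K-1)\left(\frac1{\sqrt{2\pi n}}+\frac{6\sqrt{K\alpha_0}}{n}\right).
$$

*ii) Fix any $p$. Two runs of Algorithm 1 with independent histories and the same current user $X^n$ make different selections with probability at most*

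$$
\frac{\pi(K-1)}{2\sqrt{2n-1}}.
$$

Part (i) is a smoothed analysis in the sense of Spielman and Teng (2004). Given any nominal target and $\epsilon\in(0,1]$, one can choose $\alpha$ with $\alpha_0$ of order $K/\epsilon^2$ so that, by (5), $p$ has expected $\ell_1$ distance at most $\epsilon$ from that target. The average PICS is then $\mathcal O\big(K/\sqrt n+K^2/(\epsilon n)\big)$.

Part (ii) shows that the random fluctuation of the policy is $\mathcal O(K/\sqrt n)$ at every target. Any larger error must be a systematic bias. Section 6.2 shows that such a bias can occur, so some averaging over $p$ is needed in Theorem 3.1.

### 3.2 Sample assignment: unknown costs

We now turn to the linear model of Zhu and Ryzhov (2023). The costs are $c_k(x)=\beta_k^\top x$, with distinct unknown $\beta_k\in\mathbb R^d$. Selecting $k$ in period $t$ reveals only $c_k(X^t)+\varepsilon^t_k$.

**Assumption 3.1.**

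i) $X$ has a density and $\|X\|_2\le1$. The noise terms are independent of each other and of the users, and satisfy $\mathbb Ee^{s\varepsilon_k^t}\le e^{\sigma^2s^2/2}$ for all $s$.

ii) For every price vector $g$ and every $s>0$, the two smallest values of $c_k(X)-g_k$ are within $s$ of each other with probability at most $\kappa s$.

Part (ii) follows from an upper bound on the densities of the pairwise cost differences. No lower bound is imposed, and $d$ may be smaller than $K$. For a target with $p_{\min}=\min_kp_k>0$, set

$$
\lambda=\inf\Big\{\lambda_{\min}\big(\mathbb E(XX^\top1_{\{X\in E\}})\big):\ \mu(E)\ge p_{\min}/2\Big\}.
$$

This number is positive, because the existence of a density implies that $\sup_{\|v\|_2=1}P(|v^\top X|\le s)\to0$ as $s\to0$.

Divide time into epochs, with epoch $j$ consisting of periods $2^j,\dots,2^{j+1}-1$. Decisions in epochs $0$ and $1$ are arbitrary. In epoch $j\ge2$:

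- Estimate each $\beta_k$ by least squares from the observations of epoch $j-2$. If a design matrix is singular or two estimates coincide, use any $K$ distinct vectors instead.
- For each arriving user, apply Steps 2–3 of Algorithm 1 with the estimated costs, to the sample formed by that user and the users of epoch $j-1$.

**Theorem 3.4.** *Let Assumption 3.1 hold. There is an absolute constant $C$ such that, for every $p$ with $p_{\min}>0$ and every period $t$ in an epoch $j\ge4$,*

$$
P\big(\pi^t\ne\pi^*_p(X^t)\big)\le e_{2^{j-1}+1}(p)+C\kappa\sigma\sqrt{\frac{d+\log K}{\lambda t}}+CKd\,e^{-\lambda t/C}.
$$

The first term is exactly the known-cost PICS, so Theorems 3.1 and 3.3(i) apply to it. The geometry-dependent constants $\kappa$ and $\lambda$ appear only in the regression terms. We do not claim that those terms have optimal constants.

## 4 Known costs: technical analysis

Section 4.1 collects the structural facts on which we build. Section 4.2 proves the comparison with the line for infinitesimal perturbations, and Section 4.3 extends it to finite samples. Section 4.4 proves the minimax statement.

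### 4.1 Properties of the optimal plan

The trees in the first lemma belong to the theory of matching fields (Sturmfels and Zelevinsky 1993); see also Caracciolo et al. (2026). By the *optimal matching* of a set of $K$ users, we mean their cheapest one-to-one assignment to the alternatives. It is unique in a generic population.

**Lemma 4.1.** *Let $B$ be a set of $K-1$ users in a generic population. There is a price vector $g^B\in\mathbb R^K$ with the following properties.*

*i) Each user in $B$ has exactly two best alternatives, and these pairs are the edges of a spanning tree $T_B$ on $\{1,\dots,K\}$. Each user $y\notin B$ has a unique best alternative $k_B(y)$.*

*ii) The optimal matching of $B\cup\{y\}$ assigns $y$ to $k_B(y)$. It assigns each user in $B$ to the endpoint of its edge that is farther from $k_B(y)$ in $T_B$.*

**Proof:** Give each user in $B$ unit mass and each alternative demand $1-1/K$. Let $g^B$ be an optimal dual vector for this transportation problem. Appending the row $(1/K,\dots,1/K)$ to the optimal plan gives a doubly stochastic matrix, which by Birkhoff's theorem is a mixture of permutation matrices. For each $k$, one of these permutations sends the appended row to $k$. Hence, for each $k$, the tie graph contains a matching of $B$ that avoids $k$. In particular, every user in $B$ has at least two best alternatives.

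The tie graph restricted to $B$ is a forest on $2K-1$ vertices, so it has at most $2K-2$ edges. It is therefore a spanning tree in which every user has degree two. A user outside $B$ with two best alternatives would create a cycle. This proves (i). The assignment in (ii) is one-to-one and supported on the tie graph, so it is optimal. ∎

The second lemma is due to Xu (2026) when all capacities equal one, and the general case follows by cloning alternatives. A proof is included in the Appendix for completeness.

**Lemma 4.2.** *Let Assumption 2.1 hold. Algorithm 1 satisfies $\pi^n=\pi^*_q(X^n)$ almost surely, where $q$ is a function of $X^1,\dots,X^{n-1}$ and $q\sim\mathrm{Dir}(a^n)$. Consequently,*

$$
e_n(p)=\mathbb E\,D(p,q). \tag{6}
$$

### 4.2 Comparison with the line

Fix a generic population and a set $A$ of $K-2$ users. Let $N=M-K+2$ be the number of remaining users.

For $i\notin A$, put $B=A\cup\{i\}$. Deleting the edge of $i$ divides $T_B$ into two components. Divide the users $y\notin B$ into two groups, according to the component that contains $k_B(y)$. We call these groups, which may be empty, the *sides* of $i$. We say that $i$ *separates* two users if they lie on opposite sides of it.

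By Lemma 4.1(ii), separation has the following description:

$$
i\text{ separates }y,z\iff i\text{ is assigned differently in the optimal matchings of }A\cup\{i,y\}\text{ and }A\cup\{i,z\}. \tag{7}
$$

The next lemma shows that separation behaves like betweenness on a tree. It was suggested by the fact that tropical lines are trees (Speyer and Sturmfels 2004), although the proof does not use that fact.

**Lemma 4.3.** *Among any three users outside $A$, at most one separates the other two.*

**Proof:** Suppose that $i$ separates $y$ and $z$, and let $B=A\cup\{i\}$. The edges of $T_B$ that belong to $A$ form two trees, one containing $k_B(y)$ and the other containing $k_B(z)$. Root the trees at these two vertices. Assign $y$ to $k_B(y)$, assign $z$ to $k_B(z)$, and assign each user in $A$ to the endpoint of its edge that is farther from the root.

This assignment is one-to-one and supported on the tie graph of $g^B$, so it is the optimal matching of $A\cup\{y,z\}$. By Lemma 4.1(ii), the optimal matching of $A\cup\{y,i\}$ also assigns $y$ to $k_B(y)$. By (7), $y$ does not separate $z$ and $i$. Symmetrically, $z$ does not separate $y$ and $i$. ∎

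Let $s_A(i)$ be the size of the smaller side of $i$. For $N$ points on a line, the corresponding sizes are $\min\{\ell-1,N-\ell\}$, $\ell=1,\dots,N$. We show that these dominate.

**Lemma 4.4.** *For every nondecreasing function $\varphi$ on $[0,N/2]$,*

$$
\sum_{i\notin A}\varphi\big(s_A(i)\big)\le\sum_{\ell=1}^N\varphi\big(\min\{\ell-1,N-\ell\}\big).
$$

**Proof:** We first show that sides are nested. Let $E$ be a side of $i$, let $i'\in E$, and let $E'$ be the side of $i'$ that does not contain $i$. If $y\in E'$, then $i'$ separates $y$ and $i$. By Lemma 4.3, $i$ does not separate $y$ and $i'$, so $y\in E$. Thus

$$
E'\subseteq E\setminus\{i'\}. \tag{8}
$$

Fix an integer $s\ge1$, and suppose that $I_s=\{i\notin A:s_A(i)\ge s\}$ is nonempty. Let $E_1,E_2$ be the sides of one of its members. Among all sides of members of $I_s$ that are contained in $E_1$, choose one, $E$, of smallest size. By (8), $E$ contains no member of $I_s$. Since $|E|\ge s$, the set $E_1$ contains at least $s$ users outside $I_s$.

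The same holds for $E_2$, which is disjoint from $E_1$. Therefore $|I_s|\le(N-2s)^+$. The right-hand side is exactly the number of $\ell$ with $\min\{\ell-1,N-\ell\}\ge s$. Multiplying by $\varphi(s)-\varphi(s-1)$ and summing over $1\le s\le N/2$ gives the result. ∎

We can now bound the average sensitivity of the optimal plan.

**Proposition 4.1.** *Let $p$ be uniform on the simplex and, given $p$, let $\xi\sim\mathcal N(0,\Sigma_p)$. For fixed $K$ and $M\to\infty$, uniformly over generic populations,*

$$
\mathbb E\|\xi\|_p\le\sqrt{\frac\pi{32}}\,(K-1)+o(1).
$$

**Proof:** Let $B$ be a set of $K-1$ users. Consider the plans that assign each $y\notin B$ to $k_B(y)$ and divide each user in $B$ strictly between the two endpoints of its edge. These plans are supported on a tie graph, so they are optimal. Their targets fill an open parallelepiped $Q_B$, which is a mixed cell in the sense of Huber and Sturmfels (1995).

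The sets $Q_B$ are disjoint, because for $p\in Q_B$ the users divided by $\gamma(p)$ are exactly those in $B$. The edge vectors of $Q_B$ are $1/M$ times the signed incidence vectors of the edges of $T_B$. The reduced incidence matrix of a tree has determinant $\pm1$, and the simplex has volume $1/(K-1)!$ in the coordinates $p_1,\dots,p_{K-1}$. Hence

$$
P(p\in Q_B)=\frac{(K-1)!}{M^{K-1}} .
$$

There are $\binom M{K-1}$ sets $B$, so the union of the $Q_B$ has probability $1-o(1)$. By (2) and (4), its complement contributes $o(1)$ to $\mathbb E\|\xi\|_p$.

For $i\in B$, let $S_{B,i}$ be the component of $T_B$, with the edge of $i$ deleted, that corresponds to the smaller side of $i$. For $p\in Q_B$, the mass of user $i$ assigned to its endpoint in $S_{B,i}$ equals $p(S_{B,i})$ minus a constant. Therefore

$$
\|\xi\|_p=\sum_{i\in B}|\xi(S_{B,i})|,\qquad\left|p(S_{B,i})-\frac{s_{B\setminus\{i\}}(i)}M\right|\le\frac KM .
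$$

We apply (4) and the uniform continuity of $h$, and group the pairs $(B,i)$ according to $A=B\setminus\{i\}$. This gives

$$
\mathbb E\|\xi\|_p=\sqrt{\frac2\pi}\,\frac{(K-1)!}{M^{K-1}}\sum_{|A|=K-2}\ \sum_{i\notin A}h\left(\frac{s_A(i)}M\right)+o(1).
$$

The function $h$ is increasing on $[0,1/2]$. By Lemma 4.4, each inner sum is at most

$$
\sum_{\ell=1}^Nh\left(\frac{\min\{\ell-1,N-\ell\}}M\right)=M\left(\frac\pi8+o(1)\right).
$$

There are at most $M^{K-2}/(K-2)!$ sets $A$. Since $\sqrt{2/\pi}\cdot\pi/8=\sqrt{\pi/32}$, the result follows. ∎

### 4.3 Proof of Theorems 3.1 and 3.3

We have no control over how quickly $\|\cdot\|_p$ varies with $p$, so we cannot linearize $D$ at the target. Instead, we move the target along a stationary random path, on which the average sensitivity is the same at every instant. This is a spherical version of the rotation argument of Maurey and Pisier (Pisier 1986).

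**The path.** Let $\alpha$ be as in Theorem 3.3(i). The uniform law is the case $\alpha=(1,\dots,1)$, for which $\alpha_0=K$. Divide the coordinates of $\mathbb R^{2\alpha_0}$ into blocks of sizes $2\alpha_1,\dots,2\alpha_K$. Let $u^{(k)}$ be the projection of $u$ on block $k$, and put $\Phi_k(u)=\|u^{(k)}\|_2^2$. If $u$ is uniform on the unit sphere, then $\Phi(u)\sim\mathrm{Dir}(\alpha)$.

Given such a $u$, draw $v\sim\mathcal N\big(0,(I-uu^\top)/(4n)\big)$, and set $r=\|v\|_2$ and $w=v/r$. Then $(u,w)$ is a uniformly random orthonormal pair, independent of $r$. Define

$$
u_\tau=u\cos(r\tau)+w\sin(r\tau),\qquad p^\tau=\Phi(u_\tau),\qquad0\le\tau\le1 .
$$

Rotating a uniform orthonormal pair within its own plane preserves its law. Thus $(u_\tau,\dot u_\tau)$ has the same law as $(u,v)$ for every $\tau$. Given $u$, the vector with coordinates $\dot p^0_k=2(u^{(k)})^\top v$ is centered Gaussian with covariance $\Sigma_{p^0}/n$. Consequently, for every $\tau$,

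$$
(p^\tau,\sqrt n\,\dot p^\tau)\overset{d}{=}(p,\xi),\qquad\text{where }p\sim\mathrm{Dir}(\alpha),\quad\xi\mid p\sim\mathcal N(0,\Sigma_p). \tag{9}
$$

**The length of the path.** Fix a generic population, drawn independently of the path. The function $\tau\mapsto\gamma(p^\tau)$ is Lipschitz. For each $\tau$, the point $p^\tau$ almost surely avoids the exceptional hyperplanes of Proposition 2.1. Fubini's theorem and (9) give

$$
\mathbb E\,D_M(p^0,p^1)\le\int_0^1\mathbb E\|\dot p^\tau\|_{p^\tau}\,d\tau=\frac{\mathbb E\|\xi\|_p}{\sqrt n}.
$$

For any $\alpha$, (2), (4) and $h\le1/2$ imply $\mathbb E\|\xi\|_p\le(K-1)/\sqrt{2\pi}$. In the uniform case, we use Proposition 4.1 instead. Averaging over the population and letting $M\to\infty$, we obtain by bounded convergence

$$
\mathbb E\,D(p^0,p^1)\le\frac{L(K-1)}{\sqrt n}, \tag{10}
$$

where $L=\sqrt{\pi/32}$ in the uniform case and $L=1/\sqrt{2\pi}$ in general.

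**The endpoint of the path.** Since $\ddot u_\tau=-r^2u_\tau$, we have

$$
\ddot p^\tau=2r^2\big(\Phi(\dot u_\tau/r)-\Phi(u_\tau)\big).
$$

Given $r$, each of the two vectors in parentheses has law $\mathrm{Dir}(\alpha)$. Also $\mathbb E\,r^2\le\alpha_0/(2n)$. By (5), $\mathbb E\|\ddot p^\tau\|_1\le2\sqrt{K\alpha_0}/n$, and Taylor's formula yields

$$
\mathbb E\|p^1-p^0-\dot p^0\|_1\le\frac{\sqrt{K\alpha_0}}n .
$$

Take $p=p^0$ as the target. By (9) and Lemma 8.1 in the Appendix, we can construct $q$ on the same probability space, with conditional law $\mathrm{Dir}(a^n)$ given $p^0$, such that $\mathbb E\|q-p^0-\dot p^0\|_1\le11K/n$. Since $K\le\alpha_0$, it follows that

$$
\mathbb E\|q-p^1\|_1\le\frac{12\sqrt{K\alpha_0}}n .
$$

Combining this with (3), (6) and (10), we find

$$
\mathbb E\,e_n(p)\le\mathbb E\,D(p^0,p^1)+\mathbb E\,D(p^1,q)\le(K-1)\left(\frac L{\sqrt n}+\frac{6\sqrt{K\alpha_0}}n\right).
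$$

This proves Theorems 3.1 and 3.3(i).

**Two independent runs.** By Lemma 4.2, the probability in Theorem 3.3(ii) equals $\mathbb E\,D(q,q')$, where $q,q'$ are independent with law $\mathrm{Dir}(a^n)$. Discard the alternatives with $a^n_k=0$. If only one alternative remains, there is nothing to prove.

Otherwise, define $\Phi$ with $\alpha=a^n$, and write $q=\Phi(u)$ and $q'=\Phi(u')$ for independent uniform unit vectors in $\mathbb R^{2n}$. We have $u'=u\cos\theta+w\sin\theta$, where $\theta\in[0,\pi]$ has mean $\pi/2$ and is independent of the uniform orthonormal pair $(u,w)$. The path $p^\tau=\Phi(u\cos\tau+w\sin\tau)$ is again stationary, so

$$
\mathbb E\,D_M(q,q')\le\frac\pi2\,\mathbb E\|\dot p^0\|_{p^0}.
$$

For any set $S$ of alternatives,

$$
\dot p^0(S)=2\Big(\sum_{k\in S}u^{(k)}-q(S)\,u\Big)^{\!\top}w .
$$

The vector in parentheses is orthogonal to $u$ and has norm $h(q(S))\le1/2$. Given $u$, the vector $w$ is uniform on the unit sphere of a space of dimension $2n-1$. Hence $\mathbb E(\dot p^0(S)^2\mid u)\le1/(2n-1)$. Applying (2) and letting $M\to\infty$ completes the proof. ∎

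### 4.4 Proof of Theorem 3.2

**Upper bound.** Sum Theorem 3.1 over time, using also $e_t\le1$. For $n\ge6K^2$, this gives

$$
\sum_{t=1}^n\mathbb E\,e_t(p)\le\sqrt{\frac\pi8}\,(K-1)\sqrt n+6K^2\left(1+\log\frac n{6K^2}\right).
$$

The last term is $o(K\sqrt n)$ as $n/K^2\to\infty$.

**Lower bound.** We reduce the problem to estimating a distribution function, and use a multinomial prior in the spirit of Dvoretzky et al. (1956).

Take $c_k(x)=-kx$ on $[0,1]$, and let $F$ be the distribution function of $X$. The optimal policy selects $k$ when $\bar p_{k-1}<F(x)\le\bar p_k$. For uniform $p$, the thresholds $\bar p_1,\dots,\bar p_{K-1}$ are the order statistics of independent uniform variables $U_1,\dots,U_{K-1}$.

Divide $[0,1]$ into $m=\lceil n^{3/4}\rceil$ equal bins. Let the density be constant on each bin, with bin masses $\omega\sim\mathrm{Dir}(1,\dots,1)$ drawn independently of $p$. It suffices to bound the error of an arbitrary policy averaged over $\omega$.

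Fix $t\le n$, and write $\mathcal D=(X^1,\dots,X^t)$ and $Y=F(X^t)$. Given $\mathcal D$, the variable $Y$ is independent of the thresholds and of the policy's randomization. Whichever alternative is selected, its interval $(\bar p_{k-1},\bar p_k]$ lies on one side of each $U_\ell$. Hence, given $\mathcal D$ and the thresholds, the selection is incorrect with probability at least

$$
\max_\ell\psi(U_\ell),\qquad\text{where }\psi(y)=\min\{P(Y<y\mid\mathcal D),\,P(Y>y\mid\mathcal D)\}.
$$

Let $Q$ be the conditional quantile function of $Y$. For almost every $s\in(0,1/2)$, the set $\{\psi>s\}$ has length $W(s)=Q(1-s)-Q(s)$. Averaging over the thresholds gives

$$
\int_0^{1/2}\Big(1-(1-W(s))^{K-1}\Big)ds\ \ge\ (K-1)\int_0^{1/2}W(s)\,ds-\frac{K^2}2\int_0^{1/2}W(s)^2\,ds .
$$

The first integral on the right equals $\min_y\mathbb E(|Y-y|\mid\mathcal D)$. The second is at most $2\operatorname{Var}(Y\mid\mathcal D)$, as can be seen by centering both quantiles at the conditional mean.

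Given only the rank of $X^t$ in $\mathcal D$, the variable $Y$ is a uniform order statistic. Therefore $\mathbb E\operatorname{Var}(Y\mid\mathcal D)\le1/(4t)$, and

$$
P\big(\pi^t\ne\pi_p^*(X^t)\big)\ge(K-1)\rho_{t,n}-\frac{K^2}{4t},\qquad\rho_{t,n}=\mathbb E\min_y\mathbb E(|Y-y|\mid\mathcal D). \tag{11}
$$

The quantity $\rho_{t,n}$ does not depend on $K$.

Fix $\eta\in(0,1)$, and let $n\to\infty$ along any sequence with $\eta n\le t\le n$. Let $J$ be the bin containing $X^t$, and put $Y^+=\omega_1+\dots+\omega_J$. Then

$$
\mathbb E|Y^+-Y|\le\mathbb E\,\omega_J=\frac2{m+1}=o(t^{-1/2}).
$$

By conjugacy, the conditional law of $Y^+$ given $\mathcal D$ is $\mathrm{Beta}(b,t+m-b)$, where $b$ is a function of $\mathcal D$. Its mean $b/(t+m)$ differs from $Y$ by $o(1)$ in $L^1$, and thus converges in law to a uniform variable.

If $b/(t+m)\to y\in(0,1)$, this beta variable, centered and multiplied by $\sqrt t$, converges in law to $\mathcal N(0,h(y)^2)$ with bounded second moments. Its mean absolute deviation from the median therefore converges to $\sqrt{2/\pi}\,h(y)$. Fatou's lemma gives

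$$
\liminf\sqrt t\,\rho_{t,n}\ge\sqrt{\frac2\pi}\int_0^1h(y)\,dy=\sqrt{\frac\pi{32}}.
$$

Since the sequence was arbitrary, this holds uniformly over $\eta n\le t\le n$. Summing (11) over that range, we obtain

$$
\mathcal R(n,K)\ge\big(1-\sqrt\eta-o(1)\big)\sqrt{\frac\pi8}\,(K-1)\sqrt n-\frac{K^2}{4\eta}.
$$

Let $n/K^2\to\infty$, and then let $\eta\to0$. ∎

## 5 Unknown costs: technical analysis

The law of $q$ in Lemma 4.2 does not depend on the costs used in the assignment problem. This allows us to separate the two sources of error. The effect of the cost error is then bounded by a standard margin argument (cf. Audibert and Tsybakov 2007).

**Lemma 5.1.** *Suppose that $c$ and $\hat c$ satisfy Assumption 2.1, that $c$ satisfies Assumption 3.1(ii), and that $\max_k|\hat c_k(X)-c_k(X)|\le\epsilon$ almost surely. If Algorithm 1 is run with $\hat c$, then its PICS in period $n$, measured against the optimal policy for $c$, is at most $e_n(p)+4\kappa\epsilon$.*

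**Proof:** By Lemma 4.2, the algorithm applies the optimal policy $\hat\phi$ for costs $\hat c$ and a target $q\sim\mathrm{Dir}(a^n)$. Condition on $q$, and let $\phi=\pi_q^*$ be the optimal policy for the true costs. By (6) and the triangle inequality, it suffices to show that $\delta=P(\hat\phi(X)\ne\phi(X))$ is at most $4\kappa\epsilon$.

Let $g$ be the prices for $\phi$, and define

$$
Z=\big(c_{\hat\phi(X)}(X)-g_{\hat\phi(X)}\big)-\big(c_{\phi(X)}(X)-g_{\phi(X)}\big)\ge0 .
$$

Both policies have shares $q$, so the prices cancel in expectation. Since $\hat\phi$ is optimal for $\hat c$, we have $\mathbb EZ\le2\epsilon\delta$. Assumption 3.1(ii) gives $P(Z>s)\ge\delta-\kappa s$, whence $\mathbb EZ\ge\delta^2/(2\kappa)$. Comparing the two bounds proves the claim. ∎

**Proof of Theorem 3.4:** The coefficient vectors used in any epoch $j\ge2$ are distinct, so the corresponding costs satisfy Assumption 2.1. They are also independent of the users in epochs $j-1$ and $j$. We may therefore apply Lemmas 4.2 and 5.1 conditionally on them.

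Consider epoch $j-2$, which supplies the regression data for epoch $j$. Its decision rule is fixed before it begins, and has shares $q\sim\mathrm{Dir}(a^r)$, where $r=2^{j-3}+1\ge t/16$. If $rp_k\ge4$, then $a_k^r\ge3rp_k/4$, and Chernoff's inequality gives

$$
P(q_k<p_k/2)=P\big(\mathrm{Bin}(r-1,p_k/2)\ge a^r_k\big)\le e^{-rp_k/24}.
$$

Thus $P(q_k<p_k/2)\le2e^{-rp_k/24}$ for all $r$.

Let $V_k$ be the design matrix of alternative $k$ in epoch $j-2$. The matrix Chernoff inequality (Tropp 2012) applies to a sum of $\ell$ independent positive semidefinite $d\times d$ matrices, each with norm at most one and mean at least $\lambda I$. It states that the smallest eigenvalue of the sum is below $\lambda\ell/2$ with probability at most $de^{-\lambda\ell/8}$. We apply it with $\ell=2^{j-2}$, conditionally on a decision rule with $q_k\ge p_k/2$. Since $\lambda\le p_{\min}/2$, the event

$$
\mathcal G=\big\{\lambda_{\min}(V_k)\ge\lambda2^{j-3}\text{ for all }k\big\}
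$$

fails with probability at most $CKd\,e^{-\lambda t/C}$.

The noise in epoch $j-2$ is independent of the users and decisions of that epoch. Given the latter, on $\mathcal G$, each least squares error $\hat\beta_k-\beta_k$ is sub-Gaussian in every unit direction, with variance parameter at most $16\sigma^2/(\lambda t)$. Put $\epsilon=\max_k\|\hat\beta_k-\beta_k\|_2$. Taking a maximum over $k$ and over a $1/2$-net of the sphere with at most $5^d$ points gives

$$
\mathbb E(\epsilon1_{\mathcal G})\le C\sigma\sqrt{\frac{d+\log K}{\lambda t}}.
$$

If the estimates are distinct, Lemma 5.1 bounds the conditional PICS by $e_{2^{j-1}+1}(p)+4\kappa\epsilon$. Suppose instead that $\hat\beta_k=\hat\beta_{k'}$ for some $k\ne k'$, so that $2\epsilon\ge\|\beta_k-\beta_{k'}\|_2$. Assumption 3.1(ii), with $g_k=g_{k'}=0$ and all other prices $-\infty$, implies $\kappa\|\beta_k-\beta_{k'}\|_2\ge1$. Then $4\kappa\epsilon\ge2$, and the same bound holds trivially. Taking expectations on $\mathcal G$ and adding $P(\mathcal G^c)$ completes the proof. ∎

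## 6 Illustrations

### 6.1 Linear costs on an interval

Take $c_k(x)=-kx$ and any atomless distribution on $[0,1]$. For interior $p$ and $q$ sufficiently close to it, $D(p,q)=\sum_{k<K}|\bar p_k-\bar q_k|$. By (6) and Lemma 8.1,

$$
\lim_{n\to\infty}\sqrt n\,e_n(p)=\sqrt{\frac2\pi}\sum_{k<K}h(\bar p_k).
$$

For uniform $p$, the right-hand side has mean $\sqrt{\pi/32}\,(K-1)$, the constant in Theorem 3.1. For $p\sim\mathrm{Dir}(m,1,\dots,1,m)$ with large $m$, every threshold is close to $1/2$, and the mean approaches $(K-1)/\sqrt{2\pi}$. Hence the leading constant in Theorem 3.3(i) cannot be reduced uniformly in $\alpha$.

### 6.2 An exceptional target

Let $K=2m$, with alternatives $v_1,\dots,v_m$ and $w_1,\dots,w_m$. Draw the arcs $v_i\to w_1$ and $w_m\to v_i$ for every $i$, together with the chain $w_1\to\dots\to w_m$. To generate a user, choose a uniform alternative and then a uniform arc leaving it. The user's cost is $0$ at the tail of this arc, $2$ at its head and $4K$ elsewhere. Add an independent uniform variable on $[0,1]$ to each cost.

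For $p=(1/K,\dots,1/K)$, the optimal policy assigns every user to its tail. If $q$ is sufficiently close to $p$, then by (3) some users of every type remain at their tails. The prices for $q$ therefore increase by at most $3$ along each arc. The graph is strongly connected, so any two prices differ by at most $3(K-1)$. It follows that users move only along their own arcs.

The mass that enters $w_1$ is at least $\sum_i(p_{v_i}-q_{v_i})^+$. For each $j\le m$, the mass that leaves $\{w_1,\dots,w_j\}$ is at least this sum minus $(q-p)(\{w_1,\dots,w_j\})$. Under $q\sim\mathrm{Dir}(a^n)$, the subtracted term has mean $\mathcal O(1/n)$, and $q$ fails to be sufficiently close to $p$ with probability $\mathcal O(1/n)$. Summing over $j$ and using Lemma 8.1, we get

$$
\liminf_{n\to\infty}\sqrt n\,e_n(p)\ge\frac{m^2\,h(1/K)}{\sqrt{2\pi}}=\frac{K\sqrt{K-1}}{4\sqrt{2\pi}} .
$$

At this target, sampling errors of opposite signs can cancel only by traveling along the whole chain. Theorem 3.3(i) shows that a small random perturbation of the target removes the extra factor $\sqrt K$ from the leading term.

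## 7 Conclusion

When target shares are drawn uniformly at random, the worst-case difficulty of learning a semidiscrete transport policy is that of estimating $K-1$ quantiles. Higher dimension, irregular densities and irregular costs do not increase the leading term. The reason is combinatorial: the cuts that transmit sampling error are nested, and nested cuts are most balanced on a line. Margin and design conditions enter our analysis only when the costs themselves must be estimated.

Three questions remain open. The first is whether a stochastic approximation scheme with $\mathcal O(K)$ memory can attain the constant in Theorem 3.2. The second is the exact minimax error when $n$ is proportional to $K^2$. The third is the sharp constant for unknown costs, where our sample splitting loses a constant factor.

## 8 Appendix: an additional technical lemma

**Lemma 8.1.** *For every $p$ and $n$, there is a coupling of $q\sim\mathrm{Dir}(a^n)$ and $\xi\sim\mathcal N(0,\Sigma_p)$, measurable in $p$, such that*

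$$
\mathbb E\left\|q-p-\frac{\xi}{\sqrt n}\right\|_1\le\frac{11K}n .
$$

**Proof:** Write $a=a^n$. Goldstein (2010) shows that a sum of $\ell$ independent copies of a centered variable $Y$ with unit variance is within $L^1$-Wasserstein distance $\mathbb E|Y|^3$ of $\mathcal N(0,\ell)$. For a centered standard exponential variable, $\mathbb E|Y|^3=12/e-2<5/2$.

Using the quantile coupling, take independent pairs $(G_k,Z_k)$ with $G_k\sim\mathrm{Gamma}(a_k,1)$, $Z_k\sim\mathcal N(0,1)$ and

$$
\mathbb E|G_k-a_k-\sqrt{a_k}\,Z_k|\le5/2 .
$$

Here $G_k=0$ if $a_k=0$. Put $R_k=G_k-np_k-\sqrt{np_k}\,Z_k$. Both $|a_k-np_k|$ and $|\sqrt{a_k}-\sqrt{np_k}|$ are at most one, so $\mathbb E|R_k|\le9/2$.

Let $\Gamma=\sum_kG_k$, and define

$$
q=G/\Gamma,\qquad\xi_k=\sqrt{p_k}\,Z_k-p_k\sum_\ell\sqrt{p_\ell}\,Z_\ell .
$$

These vectors have the required laws, and $q$ is independent of $\Gamma$. Direct substitution gives

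$$
q-p-\frac\xi{\sqrt n}=\left(1-\frac\Gamma n\right)(q-p)+\frac1n\Big(R-p\sum_\ell R_\ell\Big).
$$

By independence and (5), the first term has expected $\ell_1$ norm at most $n^{-1/2}(\sqrt{K/n}+K/n)\le2K/n$. The second has expected norm at most $9K/n$. ∎

## 9 Appendix: proofs

### 9.1 Proof of Proposition 2.1

A cycle in a tie graph passes through distinct users $i_1,\dots,i_r$ and distinct alternatives $k_1,\dots,k_r$, with $r\ge2$. Adding the indifference relations along the cycle eliminates the prices and gives

$$
\sum_{\ell=1}^r\big(c_{k_\ell}(X^{i_\ell})-c_{k_{\ell+1}}(X^{i_\ell})\big)=0,\qquad k_{r+1}=k_1 .
$$

The summands are independent and atomless, so this event has probability zero. There are finitely many possible cycles, which proves genericity. All optimal plans for $p$ are supported on the tie graph of any one dual optimum. A plan supported on a forest is determined by its marginals, which proves uniqueness.

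For each tie graph, the targets of the plans supported on it form a closed polytope, on which $\gamma$ is affine. Finitely many such polytopes cover the simplex, so $\gamma$ is continuous. A disconnected tie graph fixes $p(S)$ for some nonempty proper set $S$. Every full-dimensional polytope therefore comes from a spanning tree.

In such a tree, $\sum_i(\deg(i)-1)=K-1$, where the sum is over users. Hence at most $2(K-1)$ edges meet users of degree at least two. The mass on any such edge is $p(S)$ minus a constant, where $S$ is the set of alternatives on one side of the edge. Every other edge carries the constant mass $1/M$. This proves (2).

Since $|\xi(S)|\le\|\xi\|_1/2$ when $\sum_k\xi_k=0$, integration along segments and continuity show that $D_M$ satisfies the bound in (3).

Finally, let $\hat p$ and $\hat q$ be the empirical shares of $\pi_p^*$ and $\pi_q^*$ in the population. The plans induced by these policies are supported on tie graphs, so they equal $\gamma(\hat p)$ and $\gamma(\hat q)$. Thus $D_M(\hat p,\hat q)$ is the fraction of users on whom the two policies disagree. By the strong law of large numbers, this fraction converges to $D(p,q)$, while $\hat p\to p$ and $\hat q\to q$. The Lipschitz bound for $D_M$ now gives $D_M(p,q)\to D(p,q)$, and (3) follows. ∎

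### 9.2 Proof of Lemma 4.2

Write $a=a^n$. For $a_k>0$, let $-g_k$ be the optimal cost of assigning $X^1,\dots,X^{n-1}$ when the capacity of $k$ is reduced by one. For $a_k=0$, set $g_k=-\infty$. Then $\pi^n=\pi_g(X^n)$ almost surely. Thus $\pi^n=\pi_q^*(X^n)$, where $q$ is the vector of shares of $\pi_g$ under $\mu$. It remains to find the law of $q$. The case $n=1$ is trivial.

**Unit capacities.** Suppose that $a=(1,\dots,1)$, so that $n=K$. We use a bijection from the theory of matching fields (Sturmfels and Zelevinsky 1993; Loho and Smith 2020). In a generic population of size $M$, define for each set $B$ of $K-1$ users

$$
b^B_k=\#\{y\notin B:k_B(y)=k\}.
$$

We claim that $B\mapsto b^B$ is injective. If $B\ne B'$, then $g^{B'}-g^B$ is not constant, because the two price vectors have different sets of indifferent users. Let $S$ be the set of coordinates at which this difference is largest. Any user with a best alternative in $S$ under $g^B$ has all of its best alternatives in $S$ under $g^{B'}$. At least $|S|$ edges of $T_B$ meet $S$, while at most $|S|-1$ edges of $T_{B'}$ lie inside $S$. Hence

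$$
b^B(S)+|S|\le b^{B'}(S)+|S|-1,
$$

which proves the claim.

There are $\binom M{K-1}$ sets $B$, and equally many vectors of $K$ nonnegative integers with sum $M-K+1$. The map is therefore a bijection. By exchangeability, for $B=\{1,\dots,K-1\}$ the vector $b^B$ is uniform over these integer vectors. By Lemma 4.1(ii) and the strong law, $b^B/M\to q$ as $M\to\infty$. Thus $q\sim\mathrm{Dir}(1,\dots,1)$.

**General capacities.** Replace each alternative $k$ by $a_k$ clones of unit capacity. Give every user independent variables $U_{k\ell}$, uniform on $[0,1]$, and let the $\ell$th clone of $k$ have cost $c_k(X)+\epsilon U_{k\ell}$. These costs satisfy Assumption 2.1. By the first case, the $n$ clone shares are uniform on their simplex. Merging the clones gives a vector $q^\epsilon\sim\mathrm{Dir}(a)$.

The original optimal assignment of $X^1,\dots,X^n$ is almost surely unique. It therefore coincides with the merged assignment for all sufficiently small $\epsilon$. Hence $\mathbb E\|q^\epsilon-q\|_1\to0$ as $\epsilon\to0$, and $q\sim\mathrm{Dir}(a)$. ∎
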